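\documentclass[a4paper,10pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rema}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{A sharp functional worst-risk decomposition\\
without linearity or independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor is often used in an environment that is shifted further than those in
which it was trained. For functional structural equation models, the worst-risk
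decomposition of Kennerberg and Wit expresses the largest such risk through two
observed environments. It requires a linear system and shifts that are independent
of the noise. This paper removes both requirements. We allow the effect of a shift
to be correlated with the unshifted process, up to a level $\rho$ in the observed
environment and $\kappa$ in future ones, and obtain closed-form upper and lower
bounds on the worst risk. The upper bound is sharp for every admissible pair of
observed second-moment operators. Whenever these operators are compatible with
independence, the two bounds enclose exactly the possible values of the worst risk.
At $\rho=\kappa=0$ both reduce to the known formula. We also show that the closure
hypothesis of the original theorem is insufficient, and replace it by a necessary
and sufficient condition. The new criterion is convex, gives the minimax risk over
all measurable predictors, and can be estimated consistently.
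\end{abstract}

\section{Introduction}

The risk of a predictor on its training distribution says little about its risk
after the system that generates the data has been perturbed. Data from several
environments can help. The differences between the environments reveal directions
in which the system moves, and one may ask for protection against stronger
movements in the same directions.

Invariant causal prediction \citep{icp} and the causal Dantzig \citep{dantzig} use
such differences to find causal parameters. Anchor regression \citep{anchor} and
causal regularization \citep{kania} use them to compute the worst risk over shifts
of bounded strength. \citet{kw23} allow several environments and a random transfer
matrix. \citet[Theorem 3.7]{kw} treat targets and covariates that are random
functions, and state that
\begin{equation}\label{old}
\sup_{A'}R_{A'}(\beta)=\tfrac12R_+(\beta)+\bigl(\gamma-\tfrac12\bigr)R_\Delta(\beta).
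\end{equation}
Here $A'$ ranges over shifts whose second moment is at most $\gamma$ times that of
the observed shift, and $R_+$ and $R_\Delta$ are the sum and the difference of the
two observed risks. All of these worst-risk identities rely on the vanishing of a
cross term between shift and noise. In general that term does not vanish if
interventions respond to the state of the system. In a nonlinear system it need not
vanish even for a deterministic shift.

Two recent approaches accommodate general perturbations in finite dimension by
changing the class of future environments. \citet{drig} cap the second moment of
the total noise in a linear model. \citet{ber} drop the structural model and cap
the second moment of the future data. In both cases the worst risk is the quadratic
form of the cap. Neither result controls a stronger version of the observed shift
once a cross term is present, since such a shift can exceed the cap
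(Remark~\ref{caps}). \citet{kostin} study a worst risk that is only partially
identified because of unseen shift directions, keeping linearity and independence.
We share their partial identification viewpoint. Our relaxation of independence is
in the spirit of the sensitivity analysis of \citet{conley} for instruments.

The purpose of this paper is to find what replaces \eqref{old} when linearity and
independence are both dropped. Section~\ref{sec:model} sets up the model.
Section~\ref{sec:main} contains the main result: the worst risk lies between the
two numbers
\[
\tfrac12R_++\bigl(\gamma-\tfrac12\bigr)R_\Delta
+2\bigl(\kappa\sqrt\gamma\pm\rho\gamma\bigr)\bigl(F_\rho\pm\rho R_O\bigr),
\]
where $R_O$ is the observational risk and $F_\rho$ is an explicit function of the
two observed residual second-moment operators. The theorem also says in what sense
these bounds are sharp. In the same section we prove that \eqref{old} itself forces
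linearity under Gaussian noise, give a counterexample to the original theorem as
stated, and characterize the shift classes for which it holds.
Section~\ref{sec:min} treats minimization, and shows that any $\rho>0$ limits the
useful range of the tuning parameter in \eqref{old}. Section~\ref{sec:est} treats
estimation. Proofs are in the appendix.

Several of our tools are classical. The largest covariance between two random
elements with given covariance operators is due to \citet{op} and, in Hilbert
space, to \citet{gelbrich}. The factorization of cross-covariances is due to
\citet{baker}. Bounded unknown correlations, and errors split into an uncorrelated
and an arbitrarily correlated part, are familiar in data fusion \citep{hane,cros}.
Extremal couplings are a standard way to bound the second moment of a treatment
effect \citep[see][]{ji}. What is new here is the closed-form solution of the nested
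problem, in which the class of future shifts itself depends on the unknown coupling
of the observed environments.

\section{Functional structural equation models}\label{sec:model}

\subsection{Linear and nonlinear functional systems}

Let $H=L^2([T_1,T_2])$ and $\cH=H\times H^p$. Let $\cV$ be the space of
square-integrable random elements of $\cH$. We extend the probability space whenever
further independent variables are needed. For a square-integrable random element $U$
of a separable Hilbert space, the second-moment operator $K_U$ is the positive
trace-class operator with $\ip{K_Ug}{g}=\E\ip Ug^2$. We write $\preceq$ for the
Loewner order, and $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and
Hilbert--Schmidt norms.

Given a noise $\epsilon$ and a shift $A$, the target and covariates
$Z^A=(Y^A,X^A)$ are
\[
Z^A=\cS(A+\epsilon),\qquad \cS=(I-\cT)^{-1},
\]
which is the solved form of $Z^A=\cT(Z^A)+A+\epsilon$. We consider two types of
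system.
\begin{itemize}
\item[(L)] $\cS$ is a bounded linear operator on $\cH$, and the noise and the shifts
are elements of $\cV$. These are the operators of \citet{kw}, for which $\cT$ may be
unbounded.
\item[(N)] $\cT:\cH\to\cH$ is any Borel map such that $I-\cT$ is injective. By the
Lusin--Souslin theorem its range and its inverse $\cS$ are Borel. A shift is any
random element $A$ such that $A+\epsilon$ lies in the range of $I-\cT$ a.s.\ and
$Z^A\in\cV$. We assume that $0$ is a shift.
\end{itemize}
Type (N) includes every acyclic system with Borel equations, as well as linear
systems with unbounded $\cS$. In both types a shift may depend on $\epsilon$.

\subsection{A system observed in two environments}

We observe the law of $Z^O=\cS(\epsilon)$ and the law of $Z^A$ for one shift $A$,
but not their joint law. Write $\Sigma_O=K_{Z^O}$ and $\Sigma_A=K_{Z^A}$. The
\emph{effect} of a shift $A'$ is
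\[
V^{A'}=Z^{A'}-Z^O .
\]
In type (L) this is $\cS A'$. We measure dependence by the largest uncentred
canonical correlation: $\varrho(U,V)$ is the smallest $r\in[0,1]$ such that
\begin{equation}\label{corr}
\bigl|\E\ip Ug\ip Vh\bigr|\le r\,\ip{K_Ug}{g}^{1/2}\ip{K_Vh}{h}^{1/2}
\quad\text{for all }g,h.
\end{equation}
Applying bounded linear maps to $U$ and $V$ cannot increase $\varrho$. In
\citet{kw} the system is of type (L), the noise is centred and the shifts are
independent of it. There $\varrho(Z^O,V^{A'})=0$ for every shift.

\subsection{Examples}

\begin{ex}\label{fraction}
Take type (L) with centred noise, and let $A=1_BA_1+1_{B^c}A_2$, where $(1_B,A_2)$
is independent of $\epsilon$ and $A_1$ is arbitrary. Thus randomization is
overridden on a fraction $\PP(B)$ of the units. By the Cauchy--Schwarz inequality,
$\varrho(Z^O,V^A)\le\PP(B)^{1/2}$.
\end{ex}

\begin{ex}
Let $X(1)$ and $X(2)\neq0$ be pure noise and
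$Y=\ip{X(1)}{\phi}X(2)+\epsilon(1)$, with $\|\phi\|=1$. The deterministic shift
$A=(0,\phi,0)$ has effect $(X^O(2),\phi,0)$, so $\varrho(Z^O,V^A)=1$.
\end{ex}

\section{Sharp functional worst risk decomposition}\label{sec:main}

We identify a kernel $\beta\in L^2([T_1,T_2]^2)^p$ with its Hilbert--Schmidt
operator $H^p\to H$. Put $M_\beta(y,x)=y-\beta x$ and
$R_{A'}(\beta)=\E\|M_\beta Z^{A'}\|^2$. Let $R_+=R_A+R_O$ and $R_\Delta=R_A-R_O$,
and denote the right-hand side of \eqref{old} by
\[
L_\gamma(\beta)=\tfrac12R_+(\beta)+\bigl(\gamma-\tfrac12\bigr)R_\Delta(\beta)
=R_O(\beta)+\gamma R_\Delta(\beta).
\]

We first have to decide how to measure the strength of a shift in a nonlinear
system. Keeping the condition $K_{A'}\preceq\gamma K_A$ together with the formula
\eqref{old} is not possible.

\begin{prop}\label{rigid}
Let $\cS$ be a homeomorphism of $\cH$ with $\sup_u\|\cS(u)\|/(1+\|u\|)<\infty$. Let
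$\epsilon$ be centred Gaussian with injective covariance, and fix $\gamma>0$.
Suppose that
\[
\sup\{R_{A'}(\beta):A'\in\cV\text{ independent of }\epsilon,\
K_{A'}\preceq\gamma K_A\}=L_\gamma(\beta)
\]
for every $\beta$ and every $A\in\cV$ independent of $\epsilon$. Then $\cS$ is
linear.
\end{prop}

With that condition no other formula in the observed laws can work either.

\begin{ex}\label{nobound}
Let $p=1$, $\|\phi\|=1$, $\|\epsilon\|\le1$, $A=(0,\phi)$ and
$\cT(y,x)=(m(\|x\|-2)_+\phi,0)$. The observed laws do not depend on $m$. Let $A'$
equal $t\sqrt\gamma A$ with probability $t^{-2}$ and $0$ otherwise, independently of
$\epsilon$. Then $K_{A'}=\gamma K_A$, and $R_{A'}(0)\to R_O(0)+m^2\gamma$ as
$t\to\infty$. So the observed laws imply no finite bound.
\end{ex}

We therefore measure a shift by its effect.

\begin{defin}\textbf{Future environments.}
For $\gamma>0$ and $\kappa\in[0,1]$ let
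\[
C^{\gamma,\kappa}(A)=\bigl\{A':K_{V^{A'}}\preceq\gamma K_{V^A},\
\varrho(Z^O,V^{A'})\le\kappa\bigr\},\qquad
W(\beta)=\sup_{A'\in C^{\gamma,\kappa}(A)}R_{A'}(\beta).
\]
\end{defin}

For linear systems the passage from shifts to effects does not change the worst
risk, as Corollary~\ref{linear} will show.

For positive trace-class operators define the fidelity
\[
F(C,D)=\|C^{1/2}D^{1/2}\|_1=\tr\bigl[(C^{1/2}DC^{1/2})^{1/2}\bigr].
\]
For $\rho\in[0,1]$ let $\Sigma_\rho=\Sigma_A-(1-\rho^2)\Sigma_O$. When
$\Sigma_\rho\succeq0$, put
\[
F_\rho(\beta)=F\bigl(M_\beta\Sigma_OM_\beta^*,\,M_\beta\Sigma_\rho M_\beta^*\bigr)
\]
and
\begin{equation}\label{new}
W^\pm(\beta)=\tfrac12R_+(\beta)+\bigl(\gamma-\tfrac12\bigr)R_\Delta(\beta)
+2\bigl(\kappa\sqrt\gamma\pm\rho\gamma\bigr)
\bigl(F_\rho(\beta)\pm\rho R_O(\beta)\bigr).
\end{equation}
These quantities depend on the system only through $\Sigma_O$ and $\Sigma_A$. We
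can now state the main result.

\begin{thm}\label{main}\textbf{Sharp worst risk decomposition.}
Fix $\gamma>0$, $\rho,\kappa\in[0,1]$ and a kernel $\beta$.
\begin{itemize}
\item[1)] In every system of type (L) or (N) with $\varrho(Z^O,V^A)\le\rho$, we have
$\Sigma_\rho\succeq0$, the supremum $W(\beta)$ is attained, and
\[
W^-(\beta)\le W(\beta)\le W^+(\beta).
\]
\item[2)] Let $\Sigma_O,\Sigma_A$ be any positive trace-class operators with
$\Sigma_\rho\succeq0$, and let $\cT$ be any map of type (N). There are a noise and a
shift $A$ such that $\varrho(Z^O,V^A)\le\rho$, the processes $Z^O,Z^A$ are centred
Gaussian with covariances $\Sigma_O,\Sigma_A$, and $W(\beta)=W^+(\beta)$. If
$\Sigma_A\succeq\Sigma_O$ or $\kappa=0$, the same holds with $W(\beta)$ equal to any
prescribed point of $[W^-(\beta),W^+(\beta)]$.
\item[3)] If $\Sigma_O$ and $\Sigma_A$ are nonzero, every value of $W(\beta)$
obtained in 2) also occurs in a system of type (N) with the same
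$\Sigma_O,\Sigma_A$, with centred noise and $\varrho(Z^O,V^A)\le\rho$, in which $A$
and a maximizing $A'$ are deterministic.
\end{itemize}
\end{thm}

The choice $\rho=\kappa=1$ assumes nothing about dependence. The condition
$\Sigma_A\succeq\Sigma_O$ holds for all data generated by the model of \citet{kw}.
For such second moments, 1) and 2) show that the possible worst risks form exactly
the interval $[W^-,W^+]$. Taking $\cT=0$ in 2) shows that dependence alone, in a
linear system, fills this interval. By 3), so does nonlinearity alone, with
deterministic shifts.

For linear systems the result can be stated in terms of the shifts themselves.

\begin{corollary}\label{linear}
In a system of type (L),
\[
W(\beta)=\max\{R_{A'}(\beta):K_{A'}\preceq\gamma K_A,\
\varrho(\epsilon,A')\le\kappa\}.
\]
If $\varrho(\epsilon,A)\le\rho$, this maximum lies in $[W^-(\beta),W^+(\beta)]$. If
$\varrho(\epsilon,A)=0$, it equals
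\[
\tfrac12R_+(\beta)+\bigl(\gamma-\tfrac12\bigr)R_\Delta(\beta)
+2\kappa\sqrt\gamma\,
F\bigl(M_\beta\Sigma_OM_\beta^*,\,M_\beta(\Sigma_A-\Sigma_O)M_\beta^*\bigr).
\]
\end{corollary}

Setting $\kappa=0$ in the last display gives \eqref{old}.

\begin{rema}
The proof of Theorem~\ref{main} also applies to finite-dimensional targets and
covariates. For a scalar target $F_\rho=\{R_O(R_\Delta+\rho^2R_O)\}^{1/2}$. For a
functional target this expression is only an upper bound, because $F_\rho$ also
records how the two residual operators are aligned.
\end{rema}

\begin{rema}\label{caps}
Let $\cT=0$ and $A=-2\epsilon$, so that $\Sigma_A=\Sigma_O$. The classes of
\citet{drig} and \citet{ber} then do not grow with $\gamma$, and their worst risk is
$R_O$. But the amplified shift $\sqrt\gamma A$ has risk $(2\sqrt\gamma-1)^2R_O$.
Weak dependence has an effect of the same order in $\gamma$: whenever
$\Sigma_A=\Sigma_O$, we have $W^+=(1+4\kappa\rho\sqrt\gamma+4\rho^2\gamma)R_O$.
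\end{rema}

It remains to consider restricted classes of shifts. Theorem 3.7 of \citet{kw}
asserts \eqref{old} for the independent shifts in
$C^\gamma_{\mathcal A}(A)=\{A'\in\mathcal A:K_{A'}\preceq\gamma K_A\}$, provided
that $\sqrt\gamma A$ is in the closure of $\mathcal A\subseteq\cV$. This hypothesis
is not sufficient.

\begin{ex}\label{counter}
Let $\cT=0$, and let $A=(f,0)$, where $f$ is the indicator of the first half of
$[T_1,T_2]$. Let $\mathcal A$ consist of the shifts with continuous paths, so that
$\sqrt\gamma A\in\overline{\mathcal A}$. If $K_{A'}\preceq\gamma K_A$, then $A'$ is
a.s.\ a scalar multiple of $A$. Hence $C^\gamma_{\mathcal A}(A)=\{0\}$. The left
side of \eqref{old} is $R_O(\beta)$, and the right side is
$R_O(\beta)+\gamma\|f\|^2$.
\end{ex}

Step 7 of their proof approximates $\sqrt\gamma A$ from within
$C^\gamma_{\mathcal A}(A)$, whereas the hypothesis only provides approximants in
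$\mathcal A$. The exact condition is a single scalar equality.

\begin{thm}\label{iff}
In a system of either type, suppose that $\varrho(Z^O,V^A)=0$, and let
$\mathcal C\subseteq C^{\gamma,0}(A)$ be nonempty. Then
$\sup_{A'\in\mathcal C}R_{A'}(\beta)=L_\gamma(\beta)$ for every kernel $\beta$ if
and only if
\begin{equation}\label{energy}
\sup_{A'\in\mathcal C}\E\|V^{A'}\|^2=\gamma\,\E\|V^A\|^2 .
\end{equation}
\end{thm}

In particular the original statement is correct when $\sqrt\gamma A\in\mathcal A$.
The necessity of \eqref{energy} uses the infinite dimension of the target. For a
scalar target in the linear model, deterministic shifts already attain $L_\gamma$,
although they violate \eqref{energy} when $K_{V^A}$ has rank at least two.

\section{Functional worst-risk minimization}\label{sec:min}

Fix $\Sigma_O,\Sigma_A$ with $\Sigma_\rho\succeq0$. Let $\mathcal P$ be the set of
laws of $Z^{A'}$, $A'\in C^{\gamma,\kappa}(A)$, over all systems with these second
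moments and with $\varrho(Z^O,V^A)\le\rho$. By Theorem~\ref{main},
\[
W^+(\beta)=\max_{P\in\mathcal P}\E_P\|Y-\beta X\|^2 .
\]
Hence $W^+$ is convex in $\beta$. It is bounded on bounded sets, and therefore
continuous.

\subsection{Optimality among all predictors}

Although the systems may be nonlinear, nonlinear predictors do not lower the worst
case over $\mathcal P$.

\begin{thm}\label{minimax}
With $f$ ranging over all Borel maps $H^p\to H$,
\[
\inf_f\sup_{P\in\mathcal P}\E_P\|Y-f(X)\|^2=\inf_\beta W^+(\beta).
\]
\end{thm}

\subsection{Saturation of the tuning parameter}

The criterion $L_\gamma$ remains useful, but with a different tuning parameter.

\begin{prop}\label{satur}
Let $\lambda=1+2\kappa\rho\sqrt\gamma+2\rho^2\gamma$ and $\gamma^*=\gamma/\lambda$.
Then
\[
\lambda L_{\gamma^*}(\beta)\le W^+(\beta)\le2\lambda L_{\gamma^*}(\beta)
\quad\text{for all }\beta.
\]
Thus any minimizer of $L_{\gamma^*}$ is minimax over $\mathcal P$ up to a factor of
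two.
\end{prop}

If $\rho>0$, then $\gamma^*<1/(2\rho^2)$, however strong the future shifts are. In
Example~\ref{fraction} with $\PP(B)=0.05$ this ceiling is $10$. For $\rho=1$ and
$\gamma\to\infty$ we get $\gamma^*\to\frac12$, which is pooled least squares. Using
$\gamma$ itself can cost an unbounded factor.

\begin{ex}
Fix $\rho>0$. Let $p=1$, $\cT=0$, $\epsilon=(\xi_1\phi,\xi_2\phi)$ and
$A=\xi_3(\phi,\gamma^{-1/2}\phi)$, with $\|\phi\|=1$ and independent standard normal
$\xi_i$. Then $L_\gamma(\beta)=1+\|\beta\phi\|^2+\|\sqrt\gamma\phi-\beta\phi\|^2$,
so every minimizer $\beta_\gamma$ has $\beta_\gamma\phi=\sqrt\gamma\phi/2$. By
Proposition~\ref{satur},
\[
\frac{W^+(\beta_\gamma)}{W^+(0)}\ge\frac{1+\gamma/4}{2(1+\gamma^*)}
\ge\frac{1+\gamma/4}{2+\rho^{-2}}\longrightarrow\infty
\quad\text{as }\gamma\to\infty.
\]
\end{ex}

\section{Estimation of the worst risk and its minimizer}\label{sec:est}

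Suppose that $n$ i.i.d.\ curves are fully observed in each environment, and that
$\Sigma_\rho\succeq0$. Let $\hat\Sigma_O,\hat\Sigma_A$ be the empirical
second-moment operators, and let $\hat\Sigma_\rho$ be the positive part of
$\hat\Sigma_A-(1-\rho^2)\hat\Sigma_O$. Define $\hat W^\pm_n$ by evaluating
\eqref{new} at the pair $(\hat\Sigma_O,\hat\Sigma_\rho+(1-\rho^2)\hat\Sigma_O)$. No
moments beyond the second are needed.

\begin{thm}\label{consistent}
Almost surely,
\[
\sup_\beta\frac{|\hat W_n^\pm(\beta)-W^\pm(\beta)|}{1+\|\beta\|_2^2}\to0 .
\]
For fixed $\eta>0$, the unique minimizer of $\hat W_n^+(\beta)+\eta\|\beta\|_2^2$
converges a.s.\ in $L^2([T_1,T_2]^2)^p$ to the unique minimizer of
$W^+(\beta)+\eta\|\beta\|_2^2$.
\end{thm}

\section{Conclusion}

The functional worst-risk decomposition extends to nonlinear systems and to shifts
that depend on the noise. The identity becomes an interval, whose endpoints differ
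from the known formula by one explicit term. In the uncorrelated case, condition
\eqref{energy} determines exactly which classes of shifts satisfy the identity.

The result has limits. The levels $\rho$ and $\kappa$ are chosen by the user, and
the second moments restrict them only through $\Sigma_\rho\succeq0$. Sharpness is
relative to the observed second moments, or to the full observed laws when these are
centred Gaussian. Other laws may allow narrower bounds. When $\kappa>0$ and
$\Sigma_A\not\succeq\Sigma_O$, the lower bound is valid, but we do not claim that it
is attained. A sharp version for more than two environments is left open.

\begin{thebibliography}{99}
\bibitem[Baker(1973)]{baker} C.~R. Baker. Joint measures and cross-covariance
operators. \emph{Trans. Amer. Math. Soc.} 186, 1973.
\bibitem[Berarducci et~al.(2026)]{ber} A.~Berarducci, M.~Lembo, V.~Vinciotti and
E.~C. Wit. Causal regularization for robust prediction. arXiv:2611.18814, 2026.
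\bibitem[Bogachev(1998)]{bog} V.~I. Bogachev. \emph{Gaussian Measures}. American
Mathematical Society, 1998.
\bibitem[Conley et~al.(2012)]{conley} T.~G. Conley, C.~B. Hansen and P.~E. Rossi.
Plausibly exogenous. \emph{Rev. Econ. Stat.} 94, 2012.
\bibitem[Cros et~al.(2023)]{cros} C.~Cros, P.-O. Amblard, C.~Prieur and J.-F.
Da~Rocha. Optimality of split covariance intersection fusion. arXiv:2307.14741, 2023.
\bibitem[Gelbrich(1990)]{gelbrich} M.~Gelbrich. On a formula for the $L^2$
Wasserstein metric between measures on Euclidean and Hilbert spaces.
\emph{Math. Nachr.} 147, 1990.
\bibitem[Hanebeck et~al.(2001)]{hane} U.~D. Hanebeck, K.~Briechle and J.~Horn. A
tight bound for the joint covariance of two random vectors with unknown but
constrained cross-correlation. \emph{Proc. IEEE MFI}, 2001.
\bibitem[Ji et~al.(2023)]{ji} W.~Ji, L.~Lei and A.~Spector. Model-agnostic
covariate-assisted inference on partially identified causal effects.
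arXiv:2310.08115, 2023.
\bibitem[Kania and Wit(2022)]{kania} L.~Kania and E.~Wit. Causal regularization: on
the trade-off between in-sample risk and out-of-sample risk guarantees.
arXiv:2205.01593, 2022.
\bibitem[Kennerberg and Wit(2023)]{kw23} P.~Kennerberg and E.~C. Wit. Worst-risk
minimization in generalized structural equation models. arXiv:2306.03588, 2023.
\bibitem[Kennerberg and Wit(2024)]{kw} P.~Kennerberg and E.~C. Wit. Functional worst
risk minimization. arXiv:2412.00412, 2024.
\bibitem[Kostin et~al.(2025)]{kostin} J.~Kostin, N.~Gnecco and F.~Yang. Achievable
distributional robustness when the robust risk is only partially identified.
arXiv:2502.02710, 2025.
\bibitem[Nguyen et~al.(2019)]{nguyen} V.~A. Nguyen, S.~Shafieezadeh-Abadeh, D.~Kuhn
and P.~Mohajerin Esfahani. Bridging Bayesian and minimax mean square error
estimation via Wasserstein distributionally robust optimization.
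arXiv:1911.03539, 2019.
\bibitem[Olkin and Pukelsheim(1982)]{op} I.~Olkin and F.~Pukelsheim. The distance
between two random vectors with given dispersion matrices.
\emph{Linear Algebra Appl.} 48, 1982.
\bibitem[Peters et~al.(2016)]{icp} J.~Peters, P.~B\"uhlmann and N.~Meinshausen.
Causal inference by using invariant prediction: identification and confidence
intervals. \emph{J. R. Stat. Soc. B} 78, 2016.
\bibitem[Powers and St{\o}rmer(1970)]{ps} R.~T. Powers and E.~St{\o}rmer. Free states
of the canonical anticommutation relations. \emph{Comm. Math. Phys.} 16, 1970.
\bibitem[Rothenh\"ausler et~al.(2019)]{dantzig} D.~Rothenh\"ausler, P.~B\"uhlmann and
N.~Meinshausen. Causal Dantzig: fast inference in linear structural equation models
with hidden variables under additive interventions. \emph{Ann. Statist.} 47, 2019.
\bibitem[Rothenh\"ausler et~al.(2021)]{anchor} D.~Rothenh\"ausler, N.~Meinshausen,
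P.~B\"uhlmann and J.~Peters. Anchor regression: heterogeneous data meet causality.
\emph{J. R. Stat. Soc. B} 83, 2021.
\bibitem[Shen et~al.(2023)]{drig} X.~Shen, P.~B\"uhlmann and A.~Taeb.
Causality-oriented robustness: exploiting general noise interventions.
arXiv:2307.10299, 2023.
\bibitem[Sion(1958)]{sion} M.~Sion. On general minimax theorems.
\emph{Pacific J. Math.} 8, 1958.
\end{thebibliography}

\appendix
\section{Proofs}

For a square-integrable random element $U$, define $J_U\xi=\E[\xi U]$ for
$\xi\in L^2(\PP)$. This is a Hilbert--Schmidt operator, depends linearly on $U$, and
satisfies
\[
J_U^*g=\ip Ug,\qquad J_UJ_U^*=K_U,\qquad
\E\ip UV=\tr(J_UJ_V^*)=\tr(J_U^*J_V).
\]
We use the Löwner--Heinz inequality in the form: $0\preceq C\preceq D$ implies
$C^{1/2}\preceq D^{1/2}$. We write $M=M_\beta$, $C_O=M\Sigma_OM^*$ and
$C_\rho=M\Sigma_\rho M^*$, and omit the argument $\beta$. Thus
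\[
\tr C_O=R_O,\qquad \tr C_\rho=R_\Delta+\rho^2R_O,\qquad F_\rho=F(C_O,C_\rho).
\]

\subsection{Two supporting lemmas}

These are versions of the results of \citet{baker}, \citet{op} and
\citet{gelbrich}. We prove them in the form needed, with no invertibility
assumptions.

\begin{lemma}\label{fid}
\begin{itemize}
\item[(a)] If $a,b$ are Hilbert--Schmidt operators into the same space, then
$F(aa^*,bb^*)=\|a^*b\|_1\le\|a\|_2\|b\|_2$.
\item[(b)] The map $V\mapsto F(C,K_V)$ is a seminorm, and $F(C,D)$ is nondecreasing
in $D$.
\item[(c)] $|\E\ip UV|\le\varrho(U,V)F(K_U,K_V)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $C=aa^*$ and $D=bb^*$, and take polar decompositions $a^*=uC^{1/2}$ and
$b^*=vD^{1/2}$. Then $a^*b=uC^{1/2}D^{1/2}v^*$ and $C^{1/2}D^{1/2}=u^*a^*bv$. Since
$u,v$ are contractions, the trace norms agree. The inequality is H\"older's.

(b) By (a), $F(C,K_V)=\|C^{1/2}J_V\|_1$, which is a seminorm in $V$. Monotonicity
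follows from the Löwner--Heinz inequality.

(c) Take $a=J_U$ and $b=J_V$ above. The ranges of $u$ and $v$ are the closures of
the ranges of $J_U^*$ and $J_V^*$, so \eqref{corr} gives $\|u^*v\|\le\varrho(U,V)$.
Finally $\E\ip UV=\tr(u^*v\,K_V^{1/2}K_U^{1/2})$.
\end{proof}

\begin{lemma}\label{couple}
Let $U\in\cV$, let $D$ be a positive trace-class operator on $\cH$, let
$M:\cH\to H$ be any bounded operator, and let $\kappa\in[0,1]$. There is $V\in\cV$
with
\[
K_V=D,\qquad\varrho(U,V)\le\kappa,\qquad
\E\ip{MU}{MV}=\kappa F(MK_UM^*,MDM^*).
\]
If $U$ is centred Gaussian, then so is the pair $(U,V)$.
\end{lemma}

\begin{proof}
Let $B=J_U^*M^*MD^{1/2}:\cH\to L^2(\PP)$, with polar decomposition $B=Q|B|$. The
range of $Q$ lies in the closure of the range of $J_U^*$. Let $N$ be an isometry
from $\cH$ onto a space of centred jointly Gaussian variables independent of $U$.
Then $N^*J_U^*=0$ and $N^*Q=0$, so
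\[
\Theta=\kappa Q+N(I-\kappa^2Q^*Q)^{1/2}
\]
is an isometry. For an ON-basis $(e_j)$ of $\cH$, set
$V=\sum_j(\Theta D^{1/2}e_j)e_j$. The series converges in $\cV$, and
$J_V^*=\Theta D^{1/2}$. Hence $K_V=D$. Also
$\E\ip Ug\ip Vh=\kappa\ip{J_U^*g}{QD^{1/2}h}$, which gives
$\varrho(U,V)\le\kappa$. Finally,
\[
\E\ip{MU}{MV}=\kappa\tr(MD^{1/2}Q^*J_U^*M^*)=\kappa\tr(Q^*B)=\kappa\|B\|_1,
\]
and $\|B\|_1=F(MK_UM^*,MDM^*)$ by Lemma~\ref{fid}(a). If $U$ is centred Gaussian,
the ranges of $J_U^*$ and $N$ span a Gaussian space whose closure contains every
$\ip Vh$.
\end{proof}

\subsection{Proof of Theorem \ref{main} and Corollary \ref{linear}}

\begin{proof}
\textbf{Step 1: Compute the worst risk in a fixed system.}
Put $D=MK_{V^A}M^*$. We claim that
\begin{equation}\label{fixed}
W=R_O+\gamma\tr D+2\kappa\sqrt\gamma\,F(C_O,D),
\end{equation}
and that the supremum is attained. For $A'\in C^{\gamma,\kappa}(A)$,
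\[
R_{A'}=R_O+\E\|MV^{A'}\|^2+2\E\ip{MZ^O}{MV^{A'}}.
\]
Since $K_{MV^{A'}}\preceq\gamma D$, Lemma~\ref{fid}(b) and (c) bound this by the
right side of \eqref{fixed}.

In type (N), apply Lemma~\ref{couple} to $Z^O$, $\gamma K_{V^A}$ and $M$, and call
the result $V'$. Then $A'=(I-\cT)(Z^O+V')-\epsilon$ is a shift with effect $V'$. It
belongs to $C^{\gamma,\kappa}(A)$ and attains the bound.

In type (L), apply the lemma to $\epsilon$, $\gamma K_A$ and $M\cS$. This gives a
shift $A'$ with $K_{A'}=\gamma K_A$ and $\varrho(\epsilon,A')\le\kappa$ that attains
the bound. Every shift with $K_{A'}\preceq\gamma K_A$ and
$\varrho(\epsilon,A')\le\kappa$ lies in $C^{\gamma,\kappa}(A)$, because $\cS$ is
bounded and linear. This proves \eqref{fixed} and the first assertion of
Corollary~\ref{linear}.

\medskip\noindent
\textbf{Step 2: Remove the correlation constraint on the observed effect.}
By the discriminant criterion, $\varrho(Z^O,V^A)\le\rho$ is equivalent to
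\begin{equation}\label{block}
\rho^2\E\ip{Z^O}{g}^2+2\E\ip{Z^O}{g}\ip{V^A}{h}+\E\ip{V^A}{h}^2\ge0
\quad\text{for all }g,h.
\end{equation}
The left side is then the quadratic form of a positive trace-class operator on
$\cH\times\cH$. Let $(U_1,U_2)$ be centred Gaussian with this covariance, and put
$U_3=U_1+U_2$. Taking $h=0$, $g=0$ and $g=h$ in turn gives
\[
K_{U_1}=\rho^2\Sigma_O,\qquad K_{U_2}=K_{V^A},\qquad
K_{U_3}=\Sigma_A-(1-\rho^2)\Sigma_O=\Sigma_\rho .
\]
In particular $\Sigma_\rho\succeq0$. Moreover, $D$ is the second moment of
$MU_3-MU_1$, and the two terms have the observable second moments $C_\rho$ and
$\rho^2C_O$.

\medskip\noindent
\textbf{Step 3: Bound the two unobserved terms.}
Expanding the square,
\[
\tr D=R_\Delta+2\rho^2R_O-2\E\ip{MU_1}{MU_3}.
\]
By Lemma~\ref{fid}(c), the last expectation is at most $\rho F_\rho$ in absolute
value. Thus
\[
R_\Delta-2\rho(F_\rho-\rho R_O)\le\tr D\le R_\Delta+2\rho(F_\rho+\rho R_O).
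\]
The triangle inequality for the seminorm of Lemma~\ref{fid}(b) gives
\[
|F(C_O,D)-F_\rho|\le F(C_O,\rho^2C_O)=\rho R_O .
\]
Inserting both bounds in \eqref{fixed} proves 1). The rest of
Corollary~\ref{linear} follows, since $\varrho(Z^O,V^A)\le\varrho(\epsilon,A)$ in
type (L) and $W^-=W^+$ when $\rho=0$.

\medskip\noindent
\textbf{Step 4: Construct a path of systems with the same observed laws.}
Let $G$ be centred Gaussian with covariance $\Sigma_O$. Lemma~\ref{couple}, with
correlation level $1$, gives $G'$ jointly Gaussian with $G$ such that
$K_{G'}=\Sigma_\rho$ and $\E\ip{MG}{MG'}=F_\rho$. Let $G_0$ and $G_0'$ be copies of
$G$ and $G'$, independent of each other and of $(G,G')$. For $\theta\in[0,\pi]$ set
\[
Z^O=\sqrt{1-\rho^2}\,G_0+\rho G,\qquad
V_\theta=G'\cos\theta+G_0'\sin\theta-\rho G .
\]
Then $Z^O$ and $Z^O+V_\theta$ are centred Gaussian, with covariances $\Sigma_O$ and
$(1-\rho^2)\Sigma_O+\Sigma_\rho=\Sigma_A$. Since
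$\E\ip{Z^O}{g}\ip{V_\theta}{h}=\rho\,\E\ip Gg\ip{V_\theta}{h}$ and $K_G=\Sigma_O$,
we have $\varrho(Z^O,V_\theta)\le\rho$. Put
\[
\epsilon=(I-\cT)(Z^O),\qquad A_\theta=(I-\cT)(Z^O+V_\theta)-\epsilon .
\]
Then $A_\theta$ is a shift with effect $V_\theta$. Let $w(\theta)$ be the worst risk
when $A_\theta$ is the observed shift. By \eqref{fixed} and Lemma~\ref{fid}(a), $w$
is continuous.

\medskip\noindent
\textbf{Step 5: Show that both terms are extreme at the same time.}
Let $a=J_{MG}$ and $b=J_{MG'}$, so that $aa^*=C_O$ and $bb^*=C_\rho$. By
construction and Lemma~\ref{fid}(a),
\[
\tr(a^*b)=F_\rho=\|a^*b\|_1 .
\]
In a singular value decomposition $a^*b=\sum_js_j\,u_j\otimes v_j$ with $s_j>0$,
this forces $\ip{u_j}{v_j}=1$, and so $u_j=v_j$, for all $j$. Hence $a^*b$ is
self-adjoint and positive.

We have $J_{MV_\pi}=-(b+\rho a)$ and $J_{MV_0}=b-\rho a$. So, with the upper sign
for $\theta=\pi$ and the lower sign for $\theta=0$,
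\[
\tr D=\|b\pm\rho a\|_2^2=R_\Delta\pm2\rho(F_\rho\pm\rho R_O),\qquad
F(C_O,D)=\|a^*b\pm\rho\,a^*a\|_1 .
\]
The operator $a^*b+\rho a^*a$ is positive, so its trace norm is its trace
$F_\rho+\rho R_O$. Therefore $w(\pi)=W^+$.

If $\kappa=0$, the formula for $\tr D$ already gives $w(0)=W^-$. Suppose instead
that $\Sigma_A\succeq\Sigma_O$. Then $C_\rho\succeq\rho^2C_O$, and
\[
(a^*b)^2=a^*bb^*a=a^*C_\rho a\succeq\rho^2a^*C_Oa=(\rho\,a^*a)^2 .
\]
By the Löwner--Heinz inequality, $a^*b-\rho a^*a\succeq0$. Its trace norm is thus
$F_\rho-\rho R_O$, and again $w(0)=W^-$. The intermediate value theorem completes
the proof of 2).

\medskip\noindent
\textbf{Step 6: Make the shifts deterministic.}
Take a system from 2) and a maximizer $A'$, choosing $A'=0$ if $W=0$. Then
$Z^O,Z^A,Z^{A'}$ are nonzero elements of $\cV$. List the distinct ones as
$Z_0=Z^O,\dots,Z_m$, where $m\le2$, and write $J_i=J_{Z_i}$. The risks, the
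constraints and the right side of \eqref{fixed} depend only on the operators
$J_iJ_k^*$. It therefore suffices to reproduce these with deterministic shifts.

Let $\mathcal E\subseteq L^2(\PP)$ be a separable, infinite-dimensional closed
subspace containing the ranges of all $J_i^*$. We first find an ON-basis $(\xi_j)$
of $\mathcal E$ such that, for each $j$, the vectors $J_0\xi_j,\dots,J_m\xi_j$ are
nonzero and distinct. Start from any ON-basis $(e_j)$. For each of the operators
$J_i$ and $J_i-J_k$, $i\ne k$, choose a nonzero bounded functional $\ell$ on
$\mathcal E$ that vanishes on its kernel. The countably many continuous polynomials
\[
z\mapsto\|z\|^2\ell(e_j)-2\ip{e_j}{z}\ell(z)
\]
are all nonzero. Indeed, if $\ell(e_j)\neq0$ we may take $z\perp e_j$, and otherwise
the polynomial is a product of two nonzero functionals. By Baire's theorem, some $z$
is a root of none of them. The reflected basis
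$\xi_j=e_j-2\ip{e_j}{z}z/\|z\|^2$ has the required property.

Next choose weights $p_j\in(0,2^{-j})$ successively, avoiding finitely many values
each time, so that the points $p_j^{-1/2}J_i\xi_j$ are distinct over all $(i,j)$.
Rescaling the weights to sum to one preserves this. Fix a unit vector $e\in\cH$, put
$t_j=1/j-\sum_lp_l/l$, and let $\epsilon=t_je$ with probability $p_j$. This noise is
centred, and the points $(t_j+2i)e$ are distinct. Define
\[
\cS\bigl((t_j+2i)e\bigr)=p_j^{-1/2}J_i\xi_j .
\]
Take a countable set containing all these arguments and values and infinitely many
other points. Extend $\cS$ to a permutation of this set, and by the identity
elsewhere. Then $\cS$ is a Borel bijection, and $\cT=I-\cS^{-1}$ is of type (N). The
deterministic shifts $2ie$ produce processes whose cross second moments are
$\sum_jJ_i\xi_j\otimes J_k\xi_j=J_iJ_k^*$. This proves 3).
\end{proof}

\subsection{Proof of Proposition \ref{rigid}}

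\begin{proof}
\textbf{Step 1: The risk is quadratic in the shift.}
Fix $\beta$ and let $q(a)=R_a-R_O$ for $a\in\cH$. This function is continuous by
dominated convergence. The supremum in the hypothesis depends on $A$ only through
$K_A$, so the same is true of $R_\Delta=\E q(A)$. A fair choice between $a+b$ and
$a-b$ has the same second moment as a fair choice between $\sqrt2a$ and $\sqrt2b$.
Hence
\[
q(a+b)+q(a-b)=q(\sqrt2a)+q(\sqrt2b).
\]
Taking $b=0$ gives $q(\sqrt2a)=2q(a)$, so $q$ satisfies the parallelogram law. By
the Jordan--von Neumann argument, $q$ is a continuous quadratic form.

\medskip\noindent
\textbf{Step 2: Remove the noise.}
Let $r(u)=\|M\cS(u)\|^2-q(u)-R_O+\E q(\epsilon)$. This function is continuous, has
at most quadratic growth, and satisfies $\E r(a+\epsilon)=0$ for all $a$. We use
three standard facts about the law $\mu$ of $\epsilon$ \citep{bog}. The law of
$\epsilon+K_\epsilon k$ has $\mu$-density proportional to $e^{\ip{k}{\cdot}}$. These
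exponentials, for $k\in\cH$, span a dense subspace of $L^2(\mu)$. And $\mu$ has full
support, as $K_\epsilon$ is injective. The first two give $r=0$ $\mu$-a.e., and the
third gives $r=0$ everywhere.

Write $\cS(u)=(y(u),x(u))$, $y_f=\ip yf$ and $x_g=\ip xg$. For $\|f\|=1$ and
$\beta=t\,f\otimes g$,
\[
\|M\cS\|^2=\|y\|^2-2t\,y_fx_g+t^2x_g^2 .
\]
Using $t=0,\pm1$, we see that each of $\|y\|^2$, $y_fx_g$ and $x_g^2$ is a constant
plus a continuous quadratic form.

\medskip\noindent
\textbf{Step 3: Deduce linearity.}
Let $u_0=\cS^{-1}(0)$. The functions $\|y\|^2$ and $x_g^2$ are even, so
$\cS(-u_0)=0$. Hence $u_0=0$, and all the constants vanish.

Fix $g\ne0$. The zero set of the nonnegative quadratic form $x_g^2$ is a closed
subspace. Since $\cS$ is onto, the continuous function $x_g$ takes both signs, so
the complement of this subspace is disconnected. The subspace is therefore a
hyperplane, and $x_g^2=\ell^2$ for a bounded linear functional $\ell$. The sign of
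$x_g$ is constant on each side of the hyperplane and differs between the sides. Thus
$x_g=\pm\ell$ is linear. The quadratic form $y_fx_g$ vanishes on $\ker x_g$, so it
equals $x_g\ell'$ for a bounded linear functional $\ell'$. Then $y_f=\ell'$ off the
hyperplane, and everywhere by continuity. So all coordinates of $\cS$ are linear.
\end{proof}

\subsection{Proof of Theorem \ref{iff}}

\begin{proof}
Let $K=\gamma K_{V^A}$, and for $A'\in\mathcal C$ let $\Gamma=K-K_{V^{A'}}$, so that
$0\preceq\Gamma\preceq K$. All cross terms with $Z^O$ vanish, and so
\[
L_\gamma(\beta)-R_{A'}(\beta)=\tr(M\Gamma M^*)\in[0,\|M\|^2\tr\Gamma].
\]
Condition \eqref{energy} says that $\inf_{\mathcal C}\tr\Gamma=0$. It is therefore
sufficient.

For necessity, we use remote coordinates of the target to test the leading
coordinates of the covariates. Let $(\phi_k)$ and $(\psi_k)$ be ON-bases of $H$ and
$H^p$. Put $y_k=(\phi_k,0)$, $x_k=(0,\psi_k)$ and $|z|^2=\ip{\Gamma z}{z}$. Given
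$\delta>0$, choose $n$ such that
\[
\sum_{k>n}\bigl(\ip{Ky_k}{y_k}+\ip{Kx_k}{x_k}\bigr)\le\delta .
\]
Let $\beta x=\sum_{k\le n}\ip{x}{\psi_k}\phi_{n+k}$. For $k\le n$ we have
$M^*\phi_k=y_k$ and $M^*\phi_{n+k}=y_{n+k}-x_k$. If the decomposition holds for this
$\beta$, some $A'\in\mathcal C$ satisfies
\[
\sum_{k\le n}\bigl(|y_k|^2+|y_{n+k}-x_k|^2\bigr)\le\tr(M\Gamma M^*)\le\delta .
\]
For this shift,
\[
\tr\Gamma\le\sum_{k\le n}\bigl(|y_k|^2+2|y_{n+k}-x_k|^2+2|y_{n+k}|^2\bigr)+\delta
\le5\delta .
\]
As $\delta$ is arbitrary, \eqref{energy} follows.
\end{proof}

\subsection{Proof of Theorem \ref{minimax}}

The reduction to Gaussian laws by a minimax theorem follows the pattern of
\citet{nguyen}.

\begin{proof}
Let $\mathcal K$ be the set of second-moment operators on $\cH^3$ of triples
$(Z,V,V')$ with
\[
K_Z=\Sigma_O,\quad K_{Z+V}=\Sigma_A,\quad K_{V'}\preceq\gamma K_V,\quad
\varrho(Z,V)\le\rho,\quad\varrho(Z,V')\le\kappa .
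\]
By \eqref{block}, each constraint is a family of linear equalities or inequalities
in the operator. So $\mathcal K$ is convex and closed in trace norm. Since
$K_V\preceq2(\Sigma_O+\Sigma_A)$, every $K\in\mathcal K$ satisfies
\[
K\preceq\Lambda:=3\operatorname{diag}
\bigl(\Sigma_O,\,2(\Sigma_O+\Sigma_A),\,2\gamma(\Sigma_O+\Sigma_A)\bigr).
\]
For a finite-rank orthogonal projection $\Pi$ it follows that
$\|K-\Pi K\Pi\|_1\le2\{\tr\Lambda\cdot\tr((I-\Pi)\Lambda)\}^{1/2}$, which can be
made small uniformly in $K$. Hence $\mathcal K$ is compact.

The set $\mathcal U$ of the corresponding operators $K_{Z+V'}$ is a continuous
linear image of $\mathcal K$, so it is convex and compact. It contains the second
moment of every law in $\mathcal P$. Conversely, a Gaussian triple and $\cT=0$ show
that $N(0,\Sigma)\in\mathcal P$ for every $\Sigma\in\mathcal U$. The function
$\tr(M_\beta\Sigma M_\beta^*)$ is continuous, convex in $\beta$ and linear in
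$\Sigma$. The minimax theorem of \citet{sion} gives
\[
\inf_\beta W^+(\beta)=\sup_{\Sigma\in\mathcal U}\inf_\beta\tr(M_\beta\Sigma M_\beta^*).
\]
Under $N(0,\Sigma)$, the conditional expectation of $Y$ given the first $n$
coordinates of $X$ in an ON-basis has the form $\beta_nX$, with $\beta_n$ of finite
rank. By martingale convergence it tends to $\E[Y\mid X]$ in mean square. Hence, for
every Borel $f$, the inner infimum is at most $\E\|Y-f(X)\|^2$ under $N(0,\Sigma)$.
This gives $\inf_\beta W^+(\beta)\le\sup_{P\in\mathcal P}\E_P\|Y-f(X)\|^2$. The
reverse inequality between the infima holds because every kernel defines a Borel
map.
\end{proof}

\subsection{Proof of Proposition \ref{satur}}

\begin{proof}
Put $c_\pm=\kappa\sqrt\gamma\pm\rho\gamma$ and
$d_\pm=1\pm2\kappa\rho\sqrt\gamma+\rho^2\gamma$. Substituting
$R_\Delta=\tr C_\rho-\rho^2R_O$ in \eqref{new} gives
\begin{equation}\label{three}
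W^\pm=d_\pm\tr C_O+\gamma\tr C_\rho+2c_\pm F_\rho .
\end{equation}
For the upper sign, the first two terms sum to $\lambda L_{\gamma^*}$. Since
$\kappa\le1$, we have $c_+^2\le\gamma d_+$. By Lemma~\ref{fid}(a),
\[
0\le2c_+F_\rho\le2(d_+\tr C_O)^{1/2}(\gamma\tr C_\rho)^{1/2}
\le\lambda L_{\gamma^*}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{consistent}}

\begin{proof}
The trace-class operators form a separable Banach space, and
$\|Z\otimes Z\|_1=\|Z\|^2$. By the strong law of large numbers in this space,
$\hat\Sigma_O\to\Sigma_O$ and
$B_n:=\hat\Sigma_A-(1-\rho^2)\hat\Sigma_O\to\Sigma_\rho$ a.s.\ in trace norm. Let
$\Pi$ be the projection on the negative spectral subspace of $B_n$. Then
\[
\|\hat\Sigma_\rho-B_n\|_1=-\tr(\Pi B_n)\le\tr\bigl(\Pi(\Sigma_\rho-B_n)\bigr)
\le\|\Sigma_\rho-B_n\|_1,
\]
so $\hat\Sigma_\rho\to\Sigma_\rho$ as well. For positive operators,
$\|C^{1/2}-D^{1/2}\|_2^2\le\|C-D\|_1$ \citep{ps}. Hence the square roots converge
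a.s.\ in Hilbert--Schmidt norm.

By Lemma~\ref{fid}(a), each of the three terms in \eqref{three} is a constant times
$\|\Sigma^{1/2}M^*M\Sigma'^{1/2}\|_1$, with
$\Sigma,\Sigma'\in\{\Sigma_O,\Sigma_\rho\}$. Replacing these operators by their
estimates changes this norm by at most
\[
\|M\|^2\Bigl(\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|_2\|\hat\Sigma'^{1/2}\|_2
+\|\Sigma^{1/2}\|_2\|\hat\Sigma'^{1/2}-\Sigma'^{1/2}\|_2\Bigr).
\]
Since $\|M\|^2\le1+\|\beta\|_2^2$, the first claim follows.

Both $W^+$ and $\hat W_n^+$ are given by \eqref{new} for an admissible pair of
operators, so both are nonnegative, convex and continuous. The penalized criteria
thus have unique minimizers $\beta_\eta$ and $\hat\beta_n$. The sequence
$\hat\beta_n$ is a.s.\ bounded, because $\eta\|\hat\beta_n\|_2^2\le\hat W_n^+(0)$.
Strong convexity and the minimality of $\hat\beta_n$ give
\[
\eta\|\hat\beta_n-\beta_\eta\|_2^2
\le|\hat W_n^+-W^+|(\hat\beta_n)+|\hat W_n^+-W^+|(\beta_\eta),
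\]
and the right side tends to zero a.s.\ by the first claim.
\end{proof}

\end{document}
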